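# Thom's gradient conjecture for quasi-distances: multi-objective proximal sequences, Finsler gradient flows and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract** Papa Quiroz, Rocha, Oliveira and Gregório studied the accumulation points of a scalarized proximal algorithm with quasi-distance for multi-objective minimization. We ask whether the iterates reach their limit from a definite direction, which is the analogue of Thom's gradient conjecture. We assume that the weights are fixed and positive, and that the objectives are continuous and locally definable in a polynomially bounded o-minimal structure (for instance, analytic or semialgebraic). We also assume that the quasi-distance is comparable to the Euclidean distance and has a definable tangent asymmetric norm $P$, with Hölder error, at an accumulation point. Then the sequence converges and its tail is asymptotically a shortest path. If $P^2$ is strongly convex, or strictly convex with Lipschitz gradient, the sequence terminates or its secants converge. As a consequence, the theorem of Kurdyka, Mostowski and Parusiński extends from Riemannian metrics to analytic Finsler metrics, and to the $\ell_p$ and Schatten $p$-norms with $1<p<\infty$. In contrast, we show that the conjecture fails for a polynomial and a strictly convex, smooth, semialgebraic norm on $\mathbb R^9$.

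**Mathematics Subject Classification** 90C29 · 65K05 · 37C10 · 03C64 · 53B40

## 1 Introduction

The proximal point algorithm of Martinet [16] and Rockafellar [20] minimizes a function by repeatedly adding to it the squared Euclidean distance from the current point. Moreno et al. [17] replaced that distance by a quasi-distance $q$, so that the cost of a move depends on its direction. Bonnel et al. [6] adapted the algorithm to vector objectives. Rocha et al. [19] and Papa Quiroz et al. [18] combined the two ideas. For $F:\mathbb R^n\to\mathbb R^m$ their basic step is

$$x^{k+1}\in\operatorname{argmin}\Big\{\langle z^k,F(x)\rangle+\tfrac{\lambda_k}{2}\,q^2(x,x^k)\ \Big|\ F(x)\le F(x^k)\Big\}.\tag{1}$$

Under boundedness assumptions, they show that accumulation points are efficient when $F$ is convex, and Pareto-Clarke critical when $F$ is locally Lipschitz and quasiconvex. These results say where the process may end, but not how it arrives there.

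For the Euclidean gradient flow of an analytic function, the manner of arrival is the subject of Thom's gradient conjecture: if $x(t)\to x^*$, then the secants $(x(t)-x^*)/\|x(t)-x^*\|$ converge. Kurdyka, Mostowski and Parusiński [14] proved this, also for Riemannian metrics, and Kurdyka and Parusiński [15] extended it to polynomially bounded o-minimal structures. Recent work treats evolution equations [7], trajectories going to infinity [10] and non-oscillation [21]. Convexity cannot replace analyticity [5, 9].

All these results concern gradients defined by an inner product, and the proof in [14] rests on splitting the gradient orthogonally into radial and spherical parts. We know of no corresponding result for Finsler metrics or for (1).

This paper proves the following.

- **Proximal sequences.** Let $z^k\equiv z$ have positive entries, let $\lambda_k>0$ be arbitrary, and let $q$ be comparable to the Euclidean distance. Suppose that $F$ is continuous, and definable near an accumulation point at which $q$ has a definable tangent asymmetric norm $P$. Then the sequence converges and is asymptotically geodesic (Theorem 3.1). If it does not terminate, and $P^2$ is strongly convex or is strictly convex with Lipschitz gradient, its secants converge (Theorem 3.2). The objectives need not be convex or differentiable, and small relative errors are allowed.
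- **Flows.** Under either of these conditions on $P$, Thom's conjecture holds for the steepest descent curves of definable $C^1$ functions (Theorem 4.1). This covers every analytic Finsler metric, reversible or not.
- **A counterexample.** The conjecture is false for some strictly convex semialgebraic norm that is $C^1$ away from the origin (Theorem 5.1).

From [14] we take the plan of finding a characteristic exponent and then a control function. We replace their gradient estimates by the triangle inequality and by comparison points lying on definable curves and surfaces. These are made of the worst points of each fibre, an idea that goes back to Kurdyka [13]; see also [8]. Because it does not use the gradient of $F$, the argument also handles the moving constraint in (1).

Section 2 collects the facts we need on quasi-distances and definable functions. Section 3 treats the proximal algorithm and Section 4 the flows. Section 5 contains the counterexamples.

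## 2 Basic definitions and preliminary results

Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. In estimates, $c,C>0$ and $\delta\in(0,1)$ are constants. From one line to the next, $c$ and $\delta$ may decrease and $C$ may increase.

A *quasi-distance* is a function $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that satisfies the triangle inequality, and for which $q(x,y)=q(y,x)=0$ exactly when $x=y$. As in [17, 18], we require constants $\alpha,\beta>0$ with

$$\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|\qquad\text{for all }x,y.\tag{2}$$

An *asymmetric norm* is a convex, positively homogeneous function $P:\mathbb R^n\to\mathbb R_+$ that vanishes only at $0$. Its dual is $P^*(\xi)=\max\{\langle\xi,v\rangle\mid P(v)\le1\}$.

**Definition 2.1** *An asymmetric norm $P$ is* **tangent** *to $q$ at $x^*$ if there are $C,\delta$ such that, for all small $\rho$ and all $x\in B(x^*,\rho)$, the function $y\mapsto q(y,x)-P(x-y)$ is $C\rho^\delta$-Lipschitz on $B(x^*,\rho)$.*

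We consider two conditions on $P$:

**(C1)** $P^2$ is strongly convex;

**(C2)** $P^2$ is strictly convex and has a Lipschitz gradient.

**Remark 2.1** **a)** If $q(y,x)=P(x-y)$, then $P$ is tangent to $q$ everywhere.

**b)** Let $q(y,x)$ be the distance from $x$ to $y$ for a smooth Finsler metric $\Phi$. Then $P(v)=\Phi(x^*,-v)$ satisfies (C1) and is tangent to $q$ at $x^*$. Indeed, for $y\ne x$ close to $x$, the derivative of $q(\cdot,x)$ at $y$ is $\partial_v\Phi(y,w)$, where $w=y-x+O(\|y-x\|^2)$ is the final velocity of the geodesic from $x$ to $y$ [3].

**c)** The $\ell_p$ and Schatten $p$-norms satisfy (C1) for $1<p\le2$ and (C2) for $2\le p<\infty$ [2]. For any $P$ and any $\varepsilon>0$, the asymmetric norm $(P^2+\varepsilon\|\cdot\|^2)^{1/2}$ satisfies (C1).

We fix a polynomially bounded o-minimal structure on the real field [11], and call its sets and maps *definable*. One example is the semialgebraic sets. Another is $\mathbb R_{\rm an}^{\mathbb R}$, which contains all real powers and the restrictions of analytic functions to closed balls. In particular it contains the $\ell_p$ and Schatten norms, and every asymmetric norm that is analytic away from $0$.

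Objects given by first-order formulas in definable data, such as suprema and derivatives, are definable. Let $K\supset\mathbb Q$ be the field of those $a\in\mathbb R$ for which $t\mapsto t^a$ is definable. We use definable choice, $C^2$ cell decomposition and the next two facts.

**(D1)** [11] Near $0$, a definable $\varphi:(0,1)\to\mathbb R$ is $C^2$ and monotone, and it is either zero or asymptotic to $ct^a$ with $c\neq0$ and $a\in K$. Applying this to $\varphi'$ shows that a bounded $\varphi$ satisfies

$$|\varphi(t)-\varphi(st)|\le C(1-s)t^\delta\qquad\text{for small }t\text{ and }0<s<1.\tag{3}$$

**(D2)** (Preparation theorem [12]) If $\varphi:\mathbb R^p\times\mathbb R\to\mathbb R$ is definable, then $\mathbb R^{p+1}$ is covered by finitely many definable sets, on each of which $\varphi(w,t)=A(w)\,|t-\theta(w)|^b\,U(w,t)$. Here $A,\theta,U$ are definable, $b\in K$ and $|U-1|<1/2$.

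**Definition 2.2** *A* **cut** *is a partition of $K$ into nonempty sets $K_-<K_+$. Its* **sectors** *are the sets*

$$S(l_-,l_+,\varepsilon)=\{(\rho,t)\mid 0<\rho<\varepsilon,\ \ \rho^{l_+}/\varepsilon<t<\varepsilon\rho^{l_-}\},\qquad l_\pm\in K_\pm,\quad 0<\varepsilon<1.$$

The sectors of a cut form a filter base, and limits in $(\rho,t)$ are taken along it. In logarithmic coordinates each sector is convex and contains arbitrarily large squares.

**Lemma 2.1** *Fix a cut, and let $\varphi$ be a definable function on one of its sectors.*

(a) *Every definable subset of $\mathbb R^2$ contains a sector or is disjoint from one. On a smaller sector $\varphi$ is $C^2$, and it has a limit in $[-\infty,\infty]$.*

(b) *If $\varphi$ is bounded, then $\rho\partial_\rho\varphi$, $t\partial_t\varphi$ and $t^2\partial_t^2\varphi$ tend to $0$.*

(c) *Either $\varphi=0$ on a sector, or $\varphi\sim c\rho^at^b$ with $c\ne0$ and $a,b\in K$. In the second case $\rho\partial_\rho\varphi/\varphi\to a$ and $t\partial_t\varphi/\varphi\to b$. As $\varphi$ ranges over a definable family, $b$ takes finitely many values.*

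(d) *If $\varphi\to0$, then $|\varphi|\le C\mu^\delta$ on some $S(l_-,l_+,\varepsilon)$, where $\mu=t/\rho^{l_-}+\rho^{l_+}/t$. The bound persists if $l_-$ is increased, or if $l_+$ or $\varepsilon$ is decreased.*

*Proof* (a) For small $\rho$, the walls of a cell decomposition are finitely many graphs $t=\theta(\rho)$. By (D1), some sector avoids them all, and being connected it lies in one open cell. Applying this to the sublevel sets of $\varphi$ gives the limit.

(b) The functions $\rho\partial_\rho\varphi$ and $t\partial_t\varphi$ have limits by (a). A nonzero limit would make $\varphi$ unbounded along the sides of large logarithmic squares. The same argument applied to $t\partial_t\varphi$ gives the third limit.

(c) By (a), some sector lies in one of the sets in (D2). By (D1), $|\theta(\rho)|/t$ tends to $0$ or $\infty$. Hence either $\varphi=0$ on a sector, or $|\varphi|/(\rho^at^b)$ is bounded above and away from zero for some $a,b\in K$. Here $b$ is $0$ or the exponent in (D2). Now apply (a) and (b) to $\varphi/(\rho^at^b)$. For a family, include the parameters in $w$.

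(d) A monomial that tends to $0$ is a positive power of $t/\rho^{l}$ with $l\in K_-$, of $\rho^{l}/t$ with $l\in K_+$, or of $\rho$. Since $\rho^{l_+-l_-}\le\mu^2$, the claim follows from (c). $\square$

## 3 An inexact proximal algorithm

### 3.1 The algorithm and its first properties

We assume:

**(H1)** $F:\mathbb R^n\to\mathbb R^m$ is continuous, $z\in\mathbb R^m$ has positive entries, and $q$ is a quasi-distance satisfying (2).

Put $f=\langle z,F\rangle$ and $\Omega^k=\{x\mid F(x)\le F(x^k)\}$.

**Algorithm**

1. Choose $x^0\in\mathbb R^n$.
2. Given $x^k$, choose $\varepsilon_k\in[0,1]$ and $x^{k+1}\in\Omega^k$ such that

$$q(x^{k+1},x^k)\le(1+\varepsilon_k)\,q(y,x^k)\quad\text{for all }y\in\Omega^k\text{ with }f(y)\le f(x^{k+1}).\tag{4}$$

**Proposition 3.1 (Well-posedness)** *Assume (H1). For any $\lambda_k>0$, every solution of (1) with $z^k=z$ satisfies (4) with $\varepsilon_k=0$. Solutions exist if $\Omega^0$ is bounded.*

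*Proof* A point $y$ violating (4) would have a smaller value in (1). If $\Omega^0$ is bounded, then $\Omega^k$ is compact, and $q(\cdot,x^k)$ is continuous by (2) and the triangle inequality. $\square$

Condition (4) is not the subdifferential test of [18], but it includes the exact step (1) on which that paper is built. For the rest of this section we also assume:

**(H2)** $\{x^k\}$ has an accumulation point $x^*$, the map $F$ is definable on a closed ball $B$ centred at $x^*$, and a definable asymmetric norm $P$ is tangent to $q$ at $x^*$;

**(H3)** $\varepsilon_k\|x^k-x^*\|^{1-\delta}\le C\|x^{k+1}-x^*\|$ for some $C,\delta$ and all $k$.

The exact algorithm satisfies (H3) trivially. We normalize $x^*=0$ and $F(0)=0$. Then $F(x^k)\ge0$, and $f_k=f(x^k)$ decreases to $0$. Let

$$D=\{x\in B\setminus\{0\}\mid F(x)\ge0\},\qquad u(x)=x/P(x).$$

On $D$ we have $0\le F_i\le f/z_i$.

**Lemma 3.1** *Let $A\subset D$, $\nu:A\to(0,\infty)$ and $\Psi:A\to\mathbb R^p$ be definable. Suppose that $\Psi$ is bounded and that $F(x)\to0$ as $\nu(x)\to0$. Then there are $C,\delta$ with the following property. For every $x\in A$ with $\nu(x)$ small and every $s\in(0,1)$, some $y\in A$ satisfies*

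$$F(y)\le F(x),\qquad \nu(y)=s\nu(x),\qquad\|\Psi(y)-\Psi(x)\|\le C(1-s)\nu(x)^\delta .$$

*Proof* We may assume that $\nu(A)$ contains an interval $(0,t_0)$, since otherwise there is nothing to prove. With $\inf\emptyset=\infty$, define

$$E(x)=\min\Big\{1,\ \sup_{0<s<1}\frac{\inf\{\|\Psi(y)-\Psi(x)\|\mid y\in A,\ F(y)\le F(x),\ \nu(y)=s\nu(x)\}}{1-s}\Big\}.$$

Choose a definable curve $\gamma(t)\in A$ with $\nu(\gamma(t))=t$ and $E(\gamma(t))\ge\frac12\sup_{\nu=t}E$. Each $F_i\circ\gamma$ is nonnegative and tends to $0$, so it is nondecreasing near $0$. Thus $y=\gamma(st)$ is admissible for $x=\gamma(t)$, and (3) gives $E(\gamma(t))\le Ct^\delta$. Hence $E\le2Ct^\delta<1$ on the whole fibre $\{\nu=t\}$ when $t$ is small. $\square$

The next result follows by the usual Łojasiewicz argument; compare [1, 17] for $m=1$.

**Proposition 3.2 (Properties)** *The sequence converges to $0$, and for large $k$*

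$$\|x^{k+1}-x^k\|\le C\|x^k\|,\qquad\|x^k\|\le Cf_k^\delta,\qquad f_k\le C\|x^k\|^\delta.\tag{5}$$

*Proof* By (2) and (4), $\|x^{k+1}-x^k\|\le C\|y-x^k\|$ for every $y$ allowed in (4). Taking $y=0$ gives the first inequality. Taking $y=x^k$ shows that $x^{k+1}=x^k$ whenever $f_{k+1}=f_k$.

Suppose that $x^k\in B$, that $f_k$ is small, and that $f_{k+1}<f_k$. Apply Lemma 3.1 with $A=D\cap\{f>0\}$, $\nu=f$, $\Psi(x)=x$ and $s=f_{k+1}/f_k$. If $f_{k+1}=0$, let $s\to0$ and use compactness. We get

$$\|x^{k+1}-x^k\|\le Cf_k^{\delta-1}(f_k-f_{k+1})\le C'(f_k^\delta-f_{k+1}^\delta).$$

Start from an index at which $\|x^k\|+C'f_k^\delta$ is small. By induction the iterates stay in $B$. Summing gives convergence and the second inequality. The third is (D1) applied to $\rho\mapsto\max_{\|x\|\le\rho}f(x)$. $\square$

From now on we suppose that the sequence is not eventually constant, and we delete repeated terms. Then $f_k>0$ and $x^k\ne0$ for all $k$. Put

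$$r_k=P(x^k),\quad\sigma_k=\frac{r_{k+1}}{r_k},\quad h_k=\frac{P(x^k-x^{k+1})}{r_k},\quad\tau_k=\sum_{j<k}h_j,$$

$$e_k=\frac{P(x^k-x^{k+1})+r_{k+1}-r_k}{r_{k+1}}=\frac{h_k+\sigma_k-1}{\sigma_k}.$$

The *excess* $e_k\ge0$ measures the detour made by going from $x^k$ to the limit through $x^{k+1}$. By (5), $h_k$ and $\sigma_k$ are bounded. Since $r_{k+1}\ge(1-h_k)r_k$ and $r_k\to0$, we have $\tau_k\to\infty$. By concavity, for any $\delta\in(0,1)$,

$$r_{k+1}^\delta-r_k^\delta\le\delta r_k^\delta(\sigma_k-1)=\delta r_k^\delta(\sigma_ke_k-h_k).\tag{6}$$

### 3.2 Competitors

**Definition 3.1** *Let $x\in D$, $0<s<1$ and $\eta\ge0$. An* **$(s,\eta)$-competitor** *of $x$ is a point $y\in D$ with*

$$F(y)\le F(x),\qquad P(y)=sP(x),\qquad P(x-y)\le(1-s)(1+\eta s)P(x).$$

If $P(y)=sP(x)$, then $x-y=P(x)\,[(1-s)u(x)+s(u(x)-u(y))]$. So the last condition holds whenever

$$P(u(x)-u(y))\le(1-s)\eta.\tag{7}$$

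**Lemma 3.2** *There are $\eta_0>0$ and $C,\delta$ such that, for all large $k$ and all $\eta\in[0,\eta_0]$, some $s\in(0,1)$ has the following two properties. First,*

$$h_k/2\le1-s\le h_k,\qquad s/\sigma_k\le1-e_k+(2\eta+Cr_k^\delta)h_k .$$

*Second, $f_{k+1}<f(y)$ for every $(s,\eta)$-competitor $y$ of $x^k$.*

*Proof* We drop the index from $r_k,h_k,\sigma_k,e_k$. Let $y\in\Omega^k$ satisfy $P(y)\le r$ and $f(y)\le f_{k+1}$. By (4) and (H3),

$$q(x^{k+1},x^k)-q(y,x^k)\le\varepsilon_k\,q(x^{k+1},x^k)\le Cr^{1+\delta}h\sigma .$$

Definition 2.1 turns this into

$$hr\le P(x^k-y)+C_1r^\delta\big(\|y-x^{k+1}\|+rh\sigma\big).\tag{8}$$

For $y=0$ it gives $h\le1+C_2r^\delta\sigma$.

Let $\omega=2\eta+C_3r^\delta$, with $C_3>C_2$ to be fixed below, and put

$$s=1-h+\omega h\sigma=\sigma(1-e+\omega h).$$

If $\eta_0$ is small and $k$ is large, then $\omega\sigma\le1/2$ and $\omega h\le1$. Hence $h/2\le1-s\le h$ and $s\le2\sigma$. Also $s>0$. This is clear if $h\le1$, and otherwise $s\ge(\omega-C_2r^\delta)\sigma$.

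Now let $y$ be an $(s,\eta)$-competitor of $x^k$. Then

$$P(x^k-y)\le(h-\omega h\sigma+2\eta h\sigma)\,r=hr-C_3r^{1+\delta}h\sigma .$$

The triangle inequality through $x^k$ and through $0$ gives $\|y-x^{k+1}\|\le C_4r\min\{h,\sigma\}$, with $C_4$ independent of $C_3$. Since $h+\sigma\ge1$, this is at most $2C_4rh\sigma$. If $C_3>C_1(2C_4+1)$, then $y$ violates (8). Therefore $f(y)>f_{k+1}$. $\square$

For a positive $l\in K$, write $G=f^{1/l}/P$ on $D$ and $G_k=G(x^k)$. For $s$ and $y$ as in Lemma 3.2 we obtain

$$G_{k+1}\le G(y)\,s/\sigma_k\le G(y)\big(1-e_k+(2\eta+Cr_k^\delta)h_k\big).\tag{9}$$

### 3.3 The characteristic exponent

**Proposition 3.3** *For every positive $l\in K$, the sequence $G_k$ has a limit in $[0,\infty]$. Moreover, for every $b>0$ there are $C,\delta$ such that*

$$G_{k+1}\le(1-e_k)G_k+Ch_kr_k^\delta\qquad\text{for all large }k\text{ with }G_k\le b.\tag{10}$$

*Proof* Apply Lemma 3.1 with $A=\{G\le b\}$, $\nu=P$ and $\Psi=(u,G)$. By (7), for every $s$ it gives an $(s,Cr_k^\delta)$-competitor $y$ of $x^k$ with $G(y)\le G_k+C(1-s)r_k^\delta$. Now (9) gives (10).

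Suppose that $\liminf G_k<a<b<\limsup G_k$. Put $H_k=G_k+(C/\delta)r_k^\delta$, with the constants of (10). By (6) and (10), $H_{k+1}\le H_k$ whenever $k$ is large and $a\le G_k\le b$.

There are arbitrarily large indices $j<j'$ with $G_j<a$, $G_{j'}>b$, and $a\le G_k\le b$ for $j<k<j'$. By (10), $G_{j+1}\le a+o(1)$. Hence $b<H_{j'}\le H_{j+1}\le a+o(1)$, a contradiction. $\square$

**Proposition 3.4** *For some positive $l\in K$, the limit of $G_k$ is finite and positive.*

*Proof* Suppose not. By Proposition 3.3 and (5), the sets

$$K_-=\{l\in K\mid f_k/r_k^l\to0\},\qquad K_+=\{l\in K\mid f_k/r_k^l\to\infty\}$$

form a cut, and $l^*=\sup K_-=\inf K_+$ lies in $(0,\infty)$. The points $(r_k,f_k)$ eventually lie in every sector of this cut, and $\log f_k/\log r_k\to l^*$. We shall construct competitors along which $f$ falls with an exponent larger than $l^*$.

*Step 1: short moves.* Let $w>0$ and $0<\bar h\le1/(2+2w)$. For $x\in D$ and $0<h\le\bar h$, define

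$$Y(x,h)=\{y\in D\mid F(y)\le F(x),\ P(y)=(1-h)P(x),\ f(y)=(1-wh)f(x)\},$$

$$E(x)=\min\Big\{1,\ \sup_{0<h\le\bar h}\ \inf_{y\in Y(x,h)}\|u(y)-u(x)\|/h\Big\}.$$

The image of $D$ under $(P,f)$ meets every sector, so it contains one. Choose $\gamma(\rho,t)\in D$ with $P(\gamma)=\rho$ and $f(\gamma)=t$, such that $E(\gamma)$ is at least half the supremum of $E$ on that fibre. We make this choice definably in $(\rho,t,w,\bar h)$.

By Lemma 2.1(c), each $F_i\circ\gamma$ is zero on a sector or is asymptotic to $c\rho^at^b$. Here $|b|\le N$, with $N$ independent of $w$ and $\bar h$. Evaluating $F_i\circ\gamma\le t/z_i$ at $(r_k,f_k)$ gives $a+bl^*\ge l^*$.

Fix $d>0$ with $3dN<l^*$, and put $w=l^*+2d$ and $l'=l^*+d$. The arc $h\mapsto((1-h)\rho,(1-wh)t)$ has slope $w(1-h)/(1-wh)$ in logarithmic coordinates. Fix $\bar h$ so small that this slope stays in $[l',l^*+3d]$ for $0\le h\le\bar h$. Along the arc, each nonzero $F_i\circ\gamma$ satisfies

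$$\frac{d\log (F_i\circ\gamma)}{d\log\rho}\ge l^*-3dN+o(1)>0 .$$

So $\gamma((1-h)\rho,(1-wh)t)\in Y(\gamma(\rho,t),h)$ for all $(\rho,t)$ in a small enough sector. Lemma 2.1(b) and (d), applied to the coordinates of $u\circ\gamma$ and their derivatives, now give $E(\gamma)\le C\mu^\delta$. By the choice of $\gamma$,

$$E(x)\le C\mu(P(x),f(x))^\delta\qquad\text{whenever }(P(x),f(x))\in S=S(l_-,l_+,\varepsilon).\tag{11}$$

We may take $l_+<l'$. We may then decrease $\varepsilon$ without changing $C$, $\delta$ or $l_\pm$. In particular, we assume that the right side of (11) is less than $1$.

*Step 2: long moves.* Fix $s\in(0,1)$ and let $y_0=x^k$, with $k$ large. As long as $(P(y_j),f(y_j))\in S$ and $P(y_j)>sr_k$, put $h=\min\{\bar h,1-sr_k/P(y_j)\}$, which is at most $1-s$. Use (11) to choose $y_{j+1}\in Y(y_j,h)$ with

$$\|u(y_{j+1})-u(y_j)\|\le C(1-s)\,\mu(P(y_j),f(y_j))^\delta .$$

All steps except possibly the last have $h=\bar h$, and $f/P^{l'}$ does not increase along the chain. Hence $f/P^{l_-}$ decreases geometrically and $P^{l_+}/f$ increases geometrically. Both are less than $\varepsilon$ at the points from which a step is taken. So the total change of $u$ is at most $C(1-s)\varepsilon^\delta$.

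The chain ends either at the radius $P=sr_k$, or in the set $A=\{x\in D\mid f\le P^{l_+}/\varepsilon\}$. In the second case we continue inside $A$ to the radius $sr_k$, using Lemma 3.1 with $\nu=P$ and $\Psi=u$. For fixed $\varepsilon$, this changes $u$ by at most $(1-s)\,o(1)$ as $k\to\infty$.

Given $\eta>0$, we can therefore choose $\varepsilon$ with the following property, by (7). For all large $k$ and all $s\in(0,1)$, the point $x^k$ has an $(s,\eta)$-competitor $y$ with

$$f(y)\le\max\{s^{l'}f_k,\ (sr_k)^{l_+}/\varepsilon\}.$$

*Step 3: conclusion.* Take $l=l_+$ in the definition of $G$. Put $\kappa=\min\{1,l'/l_+-1\}$ and $\eta=\min\{\eta_0,\kappa/8\}$. The competitor from Step 2 satisfies $G(y)\le\max\{s^\kappa G_k,C\}$. For the $s$ of Lemma 3.2 we have $s^\kappa\le1-\kappa h_k/2$. So for large $k$, (9) gives

$$G_{k+1}\le(1+\kappa h_k/2)\max\{(1-\kappa h_k/2)G_k,\ C\}\le\max\{G_k,\ C'\}.$$

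Thus $G_k$ is bounded, which contradicts $l_+\in K_+$. $\square$

### 3.4 Convergence of the secants

Fix $l$ as in Proposition 3.4. Let $G_\infty\in(0,\infty)$ be the limit of $G_k$, and put $\vartheta=1/(16G_\infty)$. Call $\kappa\in(0,\eta_0/\vartheta]$ a *gain* at $x\in D$ if, for every $s\in(0,1)$, the point $x$ has an $(s,\vartheta\kappa)$-competitor $y$ with

$$G(y)\le G(x)-(1-s)\kappa .$$

The next lemma is the central estimate. It rests on the fact that turning along a smooth curve in the unit sphere of $P$ costs length only to second order, even if $P$ is not smooth.

**Lemma 3.3** *There are $c,\delta$ with the following property. If $x\in D$ and $t=G(x)-G_\infty$ satisfies $P(x)^\delta\le t\le c$, then there is a gain $\kappa\ge ct^{2-\delta}$ at $x$.*

*Proof* We use the cut with $K_+=\{a\in K\mid a>0\}$, and its sectors with $l_-=0$. These are stable under decreasing $\rho$, and each contains a region $\{0<\rho^\delta\le t\le c\}$. By Lemma 2.1(a), we may assume that the image of $D$ under $(P,G-G_\infty)$ contains a sector, since otherwise the claim is vacuous.

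Let $\bar\kappa(x)$ be the supremum of the gains at $x$, or $0$ if there are none. This function is definable. Choose definably $\gamma(\rho,t)\in D$ with $P(\gamma)=\rho$ and $G(\gamma)=G_\infty+t$, such that $\bar\kappa(\gamma)$ exceeds the infimum of $\bar\kappa$ on that fibre by at most $t^2$. Put $U=u\circ\gamma$.

By Lemma 2.1(b) and (c), each coordinate of $\rho\partial_\rho U$ and of $t^2\partial^2_tU$ is zero or is asymptotic to $c\rho^at^b$, where either $a>0$, or $a=0$ and $b>0$. For $\rho\partial_\rho U$ the case $a=0$ is impossible, because $U$ stays bounded as $\rho\to0$ with $t$ fixed. So on some sector

$$\|\rho\partial_\rho U\|\le\rho^\delta,\qquad\|\partial_t^2U\|\le t^{\delta-2}.\tag{12}$$

Similarly, each $F_i\circ\gamma$ is zero or is asymptotic to $c\rho^{a_i}t^{b_i}$. Here $a_i>0$, because $F_i\circ\gamma\to0$ as $\rho\to0$ with $t$ fixed.

With $\delta$ as in (12), we show that $\kappa=t^{2-\delta/2}$ is a gain at $x=\gamma(\rho,t)$ on a smaller sector. Note that $\kappa/t\to0$. For $0<s<1$ put

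$$t_-=t-(1-s)\kappa,\qquad t_+=t+s\kappa,\qquad y=\gamma(s\rho,t_-).$$

Then $P(y)=s\rho$ and $G(y)=G(x)-(1-s)\kappa$. For each nonzero $F_i\circ\gamma$ we have, uniformly in $s$,

$$\frac{d}{ds}\log F_i(y)=\frac{a_i+o(1)}{s}+\frac{(b_i+o(1))\,\kappa}{t_-}>0 .$$

Since $y=x$ at $s=1$, it follows that $F(y)\le F(x)$.

Finally, $t=st_-+(1-s)t_+$ and $t_+-t_-=\kappa$. The error bound for linear interpolation and (12) give

$$\|U(\rho,t)-sU(\rho,t_-)-(1-s)U(\rho,t_+)\|\le Cs(1-s)\kappa^2t^{\delta-2}.$$

Also $\|U(\rho,t_-)-U(s\rho,t_-)\|\le C(1-s)\rho^\delta$, by (12). Since $P(U(\rho,t_+))=1$, we obtain

$$P(x-y)/\rho=P\big(U(\rho,t)-sU(s\rho,t_-)\big)\le(1-s)+Cs(1-s)(\kappa t^{\delta/2}+\rho^\delta).$$

The last bracket is $o(\kappa)$, so $y$ is an $(s,\vartheta\kappa)$-competitor and $\kappa$ is a gain. By the choice of $\gamma$, we get $\bar\kappa\ge t^{2-\delta/2}-t^2$ on the whole fibre. $\square$

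**Theorem 3.1 (The tail is asymptotically geodesic)** *Let $\{x^k\}$ be generated by the algorithm, and assume (H1)–(H3). Then $x^k\to x^*$. If the sequence is not eventually constant, then $\tau_k\to\infty$, and there are $C,\delta>0$ such that for large $k$*

$$\sum_{j\ge k}e_j\le C\tau_k^{-1-\delta},\qquad 1\le\frac{\sum_{j\ge k}P(x^j-x^{j+1})}{P(x^k-x^*)}\le1+C\tau_k^{-1-\delta}.\tag{13}$$

*Proof* Only (13) remains to be proved. Let $k$ be large and put $g_k=G_k-G_\infty$. Suppose first that $g_k\ge r_k^\delta$. Take the gain $\kappa$ from Lemma 3.3 and use (9) with $\eta=\vartheta\kappa$. Since $2\vartheta G_k\le1/4$,

$$G_{k+1}\le(G_k-h_k\kappa/2)\big(1+(2\vartheta\kappa+Cr_k^\delta)h_k\big)\le G_k-h_k\kappa/4+Ch_kr_k^\delta .$$

We average this with (10) and write $g_k^+=\max\{g_k,0\}$. This gives

$$g_{k+1}\le g_k-ce_k-ch_k(g_k^+)^{2-\delta}+Ch_kr_k^\delta.\tag{14}$$

If $g_k<r_k^\delta$, then $(g_k^+)^{2-\delta}\le r_k^\delta$, and (14) follows from (10) alone.

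With the constants of (14), put $V_k=g_k+\delta^{-1}(C+1)r_k^\delta$. By (6), for large $k$,

$$V_k-V_{k+1}\ge\tfrac c2e_k+ch_k(g_k^+)^{2-\delta}+h_kr_k^\delta .$$

So $V_k$ decreases strictly to $0$, and $V_k-V_{k+1}\ge c\,(e_k+h_kV_k^{2-\delta})$ with a smaller $c$. By convexity, $V_{k+1}^{\delta-1}-V_k^{\delta-1}\ge c(1-\delta)h_k$. Hence

$$c\sum_{j\ge k}e_j\le V_k\le C\tau_k^{-1/(1-\delta)},$$

which proves the first estimate.

For the second, note that

$$P(x^j-x^{j+1})=r_j-r_{j+1}+r_{j+1}e_j.\tag{15}$$

In particular $(1-e_j)r_{j+1}\le r_j$, so $r_j\le2r_k$ for all $j\ge k$ once $k$ is large. Now sum (15) over $j\ge k$. $\square$

**Theorem 3.2 (Convergence of the secants)** *Let $\{x^k\}$ be generated by the algorithm, assume (H1)–(H3), and suppose that the sequence is not eventually constant. If $P$ satisfies (C1) or (C2), then the secants*

$$\frac{x^k-x^*}{\|x^k-x^*\|}$$

*converge. Under (C1) the sequence of secants has finite length.*

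*Proof* Radial projection between the two unit spheres is Lipschitz, so it is enough to treat $u_k=u(x^k)$.

We use an elementary fact. Let $a_k,b_k\ge0$, with $a_k$ bounded and $A_k=\sum_{j<k}a_j\to\infty$. If $\sum_{j\ge k}b_j\le CA_k^{-1-\delta}$, then $\sum_k\sqrt{a_kb_k}<\infty$. Indeed, by the Cauchy–Schwarz inequality, the indices with $2^i\le A_k<2^{i+1}$ contribute at most $C2^{-i\delta/2}$.

*Case (C1).* Let $v_k=u(x^k-x^{k+1})$, so that $u_k=\sigma_ku_{k+1}+h_kv_k$. Pairing this with $\xi\in\partial P(u_k)$ gives

$$\sigma_ke_k=\sigma_k(1-\langle\xi,u_{k+1}\rangle)+h_k(1-\langle\xi,v_k\rangle).$$

By (C1), $1-\langle\xi,v\rangle\ge c\|v-u_k\|^2$ whenever $P(v)=1$. Therefore

$$\|u_{k+1}-u_k\|^2\le Ce_k,\qquad\|v_k-u_k\|^2\le Ce_k/h_k .$$

If $h_k\ge1/2$, we use the first bound. If $h_k<1/2$, then $\sigma_k>1/2$, and we insert the second bound in the identity $\sigma_k(u_{k+1}-u_k)=h_k(u_k-v_k)-\sigma_ke_ku_k$. In both cases

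$$\|u_{k+1}-u_k\|\le C\big(\sqrt{h_ke_k}+e_k\big).$$

This is summable by (13) and the fact above.

*Case (C2).* Put $\xi_k=\nabla P(u_k)$. The function $P^2/2$ is convex with Lipschitz gradient, so the standard cocoercivity inequality gives $c\|\xi_k-\xi_j\|^2\le1-\langle\xi_j,u_k\rangle$. For $j<k$, (15) gives

$$\langle\xi_j,x^k\rangle\ge r_j-\sum_{j\le i<k}P(x^i-x^{i+1})=r_k-\sum_{j\le i<k}r_{i+1}e_i .$$

If $\sum_{j<i<k}h_i\le1/2$, then $r_{i+1}\le2r_k$ for $j\le i<k$, and therefore

$$\|\xi_k-\xi_j\|^2\le C\sum_{j\le i<k}e_i.\tag{16}$$

Let $k_0=0$, and let $k_{p+1}$ be the largest $k$ with $\sum_{k_p<i<k}h_i\le1/2$. Then $k_{p+1}>k_p$ and $\tau_{k_p}\ge p/2-C$. Put $b_p=\sum_{k_p\le i<k_{p+1}}e_i$. By (13) and the fact above with $a_p=1$, we have $\sum_p\sqrt{b_p}<\infty$. By (16), $\xi_k$ converges.

On the compact set $\{P=1\}$ the map $\nabla P$ is continuous, and it is injective by strict convexity. Hence $u_k$ converges. $\square$

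## 4 Continuous case

Let $P_x$ be an asymmetric norm for each $x$, and let $f:\mathbb R^n\to\mathbb R$ be $C^1$. A *steepest descent curve* is a $C^1$ curve $x:[0,T)\to\mathbb R^n$, $T\le\infty$, such that

$$\langle\nabla f(x),-\dot x\rangle=P_x^*(\nabla f(x))\,P_x(-\dot x)>0\qquad\text{at all times}.\tag{17}$$

The nonconstant gradient trajectories of a smooth function for a smooth Finsler metric satisfy (17).

**Theorem 4.1 (Gradient conjecture for Finsler metrics)** *Let $x(t)$ be a steepest descent curve with $x(t)\to x^*$ as $t\to T$. Suppose that $f$ is definable near $x^*$, that $P=P_{x^*}$ is definable, and that*

$$|P_x(v)-P(v)|\le C\|x-x^*\|^\delta\|v\|\qquad\text{for }x\text{ near }x^* .$$

*If $P$ satisfies (C1) or (C2), then $(x(t)-x^*)/\|x(t)-x^*\|$ converges. Under (C1) this curve of secants has finite length.*

*In particular, the secants converge for every real analytic $f$, with respect to any analytic Finsler metric and to any $\ell_p$ or Schatten $p$-norm with $1<p<\infty$.*

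*Proof* Let $x^*=0$, and discard an initial piece of the curve so that it stays close to $0$. Since $f$ decreases strictly along the curve, $x(t)\ne0$. On each compact time interval, $\|x\|$, $\|\dot x\|$ and $\|\nabla f(x)\|$ are bounded away from zero.

Let $x=x(t)$ and $x^+=x(t+\Delta)$. By (17) and the hypothesis on $P_x$,

$$f(x)-f(x^+)\ge\big(1-C\|x\|^\delta-o(1)\big)\,P^*(\nabla f(x))\,P(x-x^+).$$

If $P(x-y)<P(x-x^+)$, then also

$$f(x)-f(y)\le(1+o(1))\,P^*(\nabla f(x))\,P(x-y).$$

Both error terms tend to $0$ as $\Delta\to0$, uniformly on compact time intervals. So for small $\Delta$, every $y$ with $f(y)\le f(x^+)$ satisfies $P(x-x^+)\le(1+C'\|x\|^\delta)P(x-y)$, where $C'$ does not depend on the interval.

Choose times $t_k\uparrow T$ that are fine enough on each compact interval, and put $x^k=x(t_k)$. Then (4) holds with $F=f$, $q(y,x)=P(x-y)$ and $\varepsilon_k=C'\|x^k\|^\delta\le1$. Moreover $\|x^{k+1}\|\ge\|x^k\|/2$, so (H3) holds. Theorem 3.2 therefore applies to every sufficiently fine partition.

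If the curve of secants had two limit points, or infinite length, we could choose such a partition whose sequence of secants has the same defect. $\square$

## 5 Counterexamples

Two elementary examples explain why Theorem 3.2 fixes the weights and needs a condition on $P$.

**Example 5.1 (Varying weights)** Let $F=(x_1^2+2x_2^2,\ 2x_1^2+x_2^2)$, let $q$ be Euclidean, and take $\lambda_k=2$ and $x^0=(1,1)$. Let $z^k$ alternate between $(1,2)$ and $(2,1)$. Then (1) multiplies the coordinates alternately by $(1/6,1/5)$ and by $(1/5,1/6)$. The secants alternate between two directions.

**Example 5.2 (Flat faces)** The quasi-distance used in the experiments of [18] is $q(y,x)=P(x-y)$ with $P(v)=\sum_i\max\{2v_i,-3v_i\}$. Let $F=(x_1+x_2)^2$, $z=1$ and $\lambda_k=1/2$. Let $a_k$ alternate between $2/5$ and $3/5$. Then $x^k=2^{-k}(a_k,1-a_k)$ solves (1), because each step lowers both coordinates and halves their sum. Theorem 3.1 applies, but the secants do not converge.

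One might expect strict convexity to be the only real requirement. The next theorem shows that it is not enough, even together with differentiability.

**Theorem 5.1** *There are a semialgebraic norm $P$ on $\mathbb R^9$, strictly convex and $C^1$ away from $0$, and a homogeneous polynomial $f$ with the following property. Some steepest descent curve of $f$ for $P_x\equiv P$ converges to $0$, and its secants accumulate at every point of a nonconstant closed curve.*

The unit sphere of $P$ will contain a trigonometric moment curve, along which the supporting hyperplanes have contact of order four. This makes it cheap to wind slowly around that curve.

*Proof* *Step 1: the polynomial.* Let $\Sigma=(\mathbb R/2\pi\mathbb Z)\times[0,\zeta_0]$, where $\zeta_0\in(0,1)$ will be small. We identify $a=(\theta,\zeta)\in\Sigma$ with $(p,\zeta)\in\mathbb R^3$, where $p=(\cos\theta,\sin\theta)$. Define

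$$\chi(a)=(1,\ \cos\theta,\ \sin\theta,\ \zeta,\ \cos2\theta,\ \sin2\theta,\ \zeta\cos\theta,\ \zeta\sin\theta,\ \zeta^2)\in\mathbb R^9,$$

with coordinates numbered from $0$ to $8$. For $w=(p,\zeta)\in\mathbb R^2\times\mathbb R$ and $b=(p',\zeta')\in\Sigma$, let

$$Q(w,b)=\|p-p'\|^4+(\zeta'-\zeta)^2+\big(\zeta'-\zeta+\zeta\det(p,p')\big)^2 .$$

Expanding, and using $\|p'\|=1$, gives $Q(w,b)=\langle A(w),\chi(b)\rangle$ for a polynomial map $A:\mathbb R^3\to\mathbb R^9$ of degree $4$. Define the homogeneous polynomial

$$f(x)=x_0^{12}-x_0^{11}\big\langle A(x_1/x_0,\,x_2/x_0,\,x_3/x_0),\,x\big\rangle .$$

For $a\in\Sigma$, the nonnegative function $Q(\cdot,a)$ vanishes at $a$, and so does its gradient. Hence $N(a)=\nabla f(\chi(a))$ equals $(12,0,\dots,0)-A(a)$, and

$$\langle N(a),\chi(b)\rangle=12-Q(a,b).$$

*Step 2: the curve.* Let $a(t)$ solve

$$\dot\theta=\omega(\zeta),\qquad\dot\zeta=-\zeta\,\omega(\zeta),\qquad\omega(\zeta)=\frac{42\zeta^5}{1+\zeta^7},\qquad a(0)=(0,\zeta_0).$$

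Then $\zeta\downarrow0$ and $\theta=\log(\zeta_0/\zeta)\to\infty$. The curve $x(t)=e^{-t}\chi(a(t))$ tends to $0$, and its secants accumulate at $\chi(\theta,0)/\|\chi(\theta,0)\|$ for every $\theta$. The vectors $-\dot x(t)$ and $\nabla f(x(t))$ are positive multiples of $v(a(t))$ and $\xi(a(t))$ respectively, where

$$v=(1+\zeta^7)\chi-42\zeta^5(\partial_\theta\chi-\zeta\,\partial_\zeta\chi),\qquad\xi=\frac{N}{12(1+\zeta^7)} .$$

It remains to find a unit ball that has outer normal $\xi(a)$ at $v(a)$ for every $a\in\Sigma$.

*Step 3: a support inequality.* Let $a=(\theta,\zeta)$ and $b=(\theta',\zeta')$. Write $\phi=\theta'-\theta\in[-\pi,\pi]$ and $\Delta=\zeta'-\zeta$. We have $Q(a,b)\ge c(\phi^4+\Delta^2+\zeta^2\sin^2\phi)$, and hence

$$Q(a,b)\ge c\big(\phi^4+\Delta^2+(\zeta^2+\zeta'^2)\phi^2\big),\tag{18}$$

with $c$ independent of $\zeta_0$. By Step 1,

$$\langle N(a),v(b)\rangle=12-Q(a,b)+R(a,b),\qquad R=\zeta'^7(12-Q)+42\zeta'^5(\partial_{\theta'}Q-\zeta'\partial_{\zeta'}Q).$$

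The quadratic part of $Q(a,\cdot)$ at $a$ is $\Delta^2+(\Delta+\zeta\phi)^2$. So $\partial_{\theta'}Q-\zeta'\partial_{\zeta'}Q$ vanishes at $b=a$ and has linear part $-2\zeta\Delta$. It follows that $R(a,a)=12\zeta^7$, and that the linear part of $R(a,\cdot)$ at $a$ is $84\zeta^6\Delta-84\zeta^6\Delta=0$.

The second derivatives of $R$ in $b$ are $O(\zeta'^3)$. By Taylor's formula and (18), if $\zeta_0$ is small,

$$|R(a,b)-R(a,a)|\le C\max\{\zeta,\zeta'\}^3(\phi^2+\Delta^2)\le Q(a,b)/2 .$$

Therefore $\langle\xi(a),v(a)\rangle=1$ and $1-\langle\xi(a),v(b)\rangle\ge c(\phi^4+\Delta^4)$. Since $\|p-p'\|^4\le16$, we also have $\langle\xi(a),v(b)\rangle\ge-1/2$ when $\zeta_0$ is small.

Let $\mathcal S=\{\pm(v(a),\xi(a))\mid a\in\Sigma\}$, which is a compact semialgebraic set. The maps $v$ and $\xi$ are Lipschitz. So there is $c_0>0$ such that all $(v,\xi),(v',\xi')\in\mathcal S$ satisfy

$$\langle\xi,v\rangle=1,\qquad 1-\langle\xi,v'\rangle\ge c_0\big(\|v-v'\|^4+\|\xi-\xi'\|^4\big).\tag{19}$$

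*Step 4: the norm.* Define

$$H_1(x)=\max_{(v,\xi)\in\mathcal S}\{\langle\xi,x\rangle+c_0\|x-v\|^4\},\qquad J(\eta)=\max_{(v,\xi)\in\mathcal S}\{\langle\eta,v\rangle-1+c_0\|\eta-\xi\|^4\}.$$

Both functions are finite, even and strictly convex, with superlinear growth. Hence the conjugate $H_2=J^*$ is finite, even, coercive and differentiable.

Let $(v,\xi)\in\mathcal S$. By (19), $H_1(v)=1$ and $J(\xi)=0$. Also $H_1\ge\langle\xi,\cdot\rangle$ and $J\ge\langle\cdot,v\rangle-1$. Thus, for $i=1,2$,

$$H_i\ge\langle\xi,\cdot\rangle,\qquad H_i(v)=1.\tag{20}$$

We combine the two functions by their proximal average [4]:

$$H(x)=\tfrac12\min_y\big\{H_1(x+y)+H_2(x-y)+\|y\|^2\big\}.$$

This function is finite, even, coercive and semialgebraic, and it satisfies (20). It is strictly convex because the expression being minimized is strictly convex in $(x,y)$.

It is also differentiable. If $y$ is the minimizer at $x$, then $H$ is touched from above at $x$ by the differentiable function

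$$x'\mapsto\tfrac12\big(H_1(x+y)+H_2(2x'-x-y)+\|x+y-x'\|^2\big).$$

Being convex, $H$ is therefore $C^1$.

By evenness and strict convexity, $H(0)<1$. So $\{H\le1\}$ is the unit ball of a strictly convex semialgebraic norm $P$ that is $C^1$ away from $0$. By (20) for $H$,

$$P(v(a))=P^*(\xi(a))=\langle\xi(a),v(a)\rangle=1\qquad\text{for all }a\in\Sigma .$$

Hence the curve of Step 2 satisfies (17). $\square$

## 6 Conclusions

With fixed positive weights, definable objectives and a definable tangent norm, a proximal sequence with quasi-distance that has an accumulation point converges along an asymptotically shortest path. Under (C1) or (C2) it terminates or has a limiting direction. Applying the inexact form of this result to fine discretizations proves Thom's gradient conjecture for analytic Finsler metrics and for the $\ell_p$ and Schatten norms with $1<p<\infty$. The conjecture does not extend to all strictly convex, smooth, semialgebraic norms.

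We have not characterized the definable norms for which the conjecture holds, and we do not know the least dimension of a counterexample like that of Theorem 5.1.

## References

1. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**, 5–16 (2009)
2. Ball, K., Carlen, E.A., Lieb, E.H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115**, 463–482 (1994)
3. Bao, D., Chern, S.-S., Shen, Z.: An Introduction to Riemann–Finsler Geometry. Springer, New York (2000)
4. Bauschke, H.H., Goebel, R., Lucet, Y., Wang, X.: The proximal average: basic theory. SIAM J. Optim. **19**, 766–785 (2008)
5. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
6. Bonnel, H., Iusem, A.N., Svaiter, B.F.: Proximal methods in vector optimization. SIAM J. Optim. **15**, 953–970 (2005)
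7. Choi, B., Hung, P.-K.: Thom's gradient conjecture for nonlinear evolution equations. arXiv:2405.17510 (2024)
8. Daniilidis, A., Drusvyatskiy, D.: Sweeping by a tame process. Ann. Inst. Fourier **67**, 2201–2223 (2017)
9. Daniilidis, A., Ley, O., Sabourau, S.: Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. J. Math. Pures Appl. **94**, 183–199 (2010)
10. Do, T., Jentzen, A., Kuckuck, B.: On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211 (2026)
11. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
12. van den Dries, L., Speissegger, P.: O-minimal preparation theorems. In: Model Theory and Applications, Quad. Mat. **11**, 87–116 (2002)
13. Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier **48**, 769–783 (1998)
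14. Kurdyka, K., Mostowski, T., Parusiński, A.: Proof of the gradient conjecture of R. Thom. Ann. of Math. **152**, 763–792 (2000)
15. Kurdyka, K., Parusiński, A.: Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. Adv. Stud. Pure Math. **43**, 137–177 (2006)
16. Martinet, B.: Régularisation d'inéquations variationnelles par approximations successives. Rev. Française Informat. Rech. Opér. **4**, 154–158 (1970)
17. Moreno, F.G., Oliveira, P.R., Soubeyran, A.: A proximal algorithm with quasi distance. Application to habit's formation. Optimization **61**, 1383–1403 (2012)
18. Papa Quiroz, E.A., Rocha, R.A., Oliveira, P.R., Gregório, R.M.: An inexact scalarized proximal algorithm with quasi-distance for convex and quasiconvex multi-objective minimization. Preprint
19. Rocha, R.A., Oliveira, P.R., Gregório, R.M., Souza, M.: A proximal point algorithm with quasi-distance in multi-objective optimization. J. Optim. Theory Appl. **171**, 964–979 (2016)
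20. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
21. Non-oscillation of real analytic gradient trajectories. Preprint, arXiv:2612.21513 (2026)
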